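\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\rgt}{\mathit{rgt}}
\newcommand{\ha}{\hat{\alpha}}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Regret Proof for Bidding in Contextual First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

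\begin{abstract}
We revisit repeated first price auctions in which the highest competing bid is $m_t=\alpha_0\cdot x_t+z_t$, for an observed context $x_t\in\R^d$, an unknown weight $\alpha_0$ and log-concave noise $z_t$. The main theorem of Badanidiyuru, Feng and Guruganesh says that a bidder who sees $m_t$ after each auction can achieve regret $\widetilde O(\sqrt{dT})$ without knowing the noise distribution. We give a short and elementary proof. Our bidder takes one gradient step per round and best responds to her past prediction residuals. The analysis uses no density estimation, no likelihood and no matrices. It also gives a stronger result: the regret is $O(\sqrt{T\log(T/\delta)})$ with probability $1-\delta$, independently of $d$, and the contexts may be adversarial. The same lemmas recover both of their regret bounds for binary feedback.
\end{abstract}

\section{Introduction}\label{sec:intro}

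The winner of a first price auction pays her own bid, so she must bid below her value to make a profit. The right discount depends on the distribution of the highest competing bid. In display advertising this distribution varies from one query to the next, and the advertiser has to learn it while she bids.

\citet{BFG21}, henceforth BFG, model the highest competing bid as a linear function of a public context plus log-concave noise. Their main theorem (Theorem~4.3 there) treats \emph{full information feedback}, with both the linear weight and the noise distribution unknown. If the contexts are i.i.d.\ and the eigenvalues of $\E[x_tx_t^T]$ are bounded below, then for large $T$ the bidder can guarantee regret $\widetilde O(\sqrt{d\log(d/\delta)T})$ with probability $1-\delta$, where $\widetilde O$ hides logarithmic factors in $T$. Their proof nests a log-concave density estimator inside a maximum likelihood estimator of the weight. They ask whether the dependence on $d$ can be improved.

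\paragraph{Main Contributions.}
We prove this theorem with a simpler algorithm and a simpler analysis (Theorem~\ref{thm:full}). Our bound is $O(\sqrt{T\log(T/\delta)})$, with a constant that depends only on the noise distribution and the norm bound on the weight. It holds for every $T\ge 2$ and for arbitrary contexts in the unit ball. In particular the dependence on $d$ disappears, which answers the question above.

The proof is short because it does not need a good estimate of the weight. Earlier analyses charge the bidder \emph{linearly} for her error in predicting $\alpha_0\cdot x_t$. They therefore need errors of order $T^{-1/2}$, and most of their work goes into reaching that accuracy. But a prediction error only shifts the argument of the noise distribution, whether it is made in the current round or sits inside an old residual. Under log-concavity, best responding to a mixture of shifted distributions costs only the \emph{square} of the average absolute shift (Lemma~\ref{lem:stability}). So errors of order $T^{-1/4}$ suffice, and plain gradient descent achieves them by a telescoping sum (Lemma~\ref{lem:descent}).

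The whole proof consists of Sections~\ref{sec:prelim} and~\ref{sec:full}, with the textbook facts reproved in Appendix~\ref{app:technical}. In Section~\ref{sec:binary} we also recover the two \emph{binary feedback} bounds of BFG (their Theorems~3.1 and~3.3). In each case we prove that the stated regret is achievable; we do not analyze their likelihood-based algorithms, and we use none of their lemmas. Their full information algorithm changes its bidding rule only $O(\log\log T)$ times, and Corollary~\ref{cor:episodes} retains this feature with the same episode lengths.

\paragraph{Related Work.}
The simplest earlier route that we know combines least squares with an empirical distribution of residuals. \citet{GJL19} take this route for reserve prices, with bounded noise and a nondegenerate context covariance. For linear competing bids, \citet{WHZ25} estimate the winning probability under sub-Gaussian noise. The closest work is \citet[Section~3.2]{HWYZZ26}, who treat bounded competing bids by ridge regression. They compute each residual from the estimate available \emph{before} that round, so that martingale concentration applies. We use their estimator of the noise distribution, with gradient descent in place of ridge regression.

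These three papers solve other problems as well, and they do not assume log-concavity. As a proof of the BFG theorem, however, the least squares route needs a deviation bound for a vector estimator under sub-exponential noise. It also needs control of the inverse Gram matrix, through either its eigenvalues or an elliptical potential argument, and the resulting bound depends on $d$. We replace both steps by two scalar arguments of a few lines each.

Our tools are classical. Lemma~\ref{lem:stability} is the standard perturbation argument under quadratic growth \citep[Section~4.4]{BS00}. The update in Section~\ref{sec:full} is the rule of \citet{WH60}, analyzed by the potential argument of \citet{CLW96} and \citet{Zin03}. When the noise distribution is \emph{known}, the quadratic cost of prediction errors is used by \citet{JN19} and by BFG, and \citet{Jav17} combines it with projected gradient descent to get $O(\sqrt T)$ regret in pricing. Theorem~\ref{thm:binary} is the bidding analogue of that result. A regression error also enters quadratically in the semiparametric pricing bound of \citet{GZMZ26}. What we add is the observation that Javanmard's approach still gives $\widetilde O(\sqrt T)$ regret when the noise distribution is replaced by the unsmoothed empirical distribution of the learner's own residuals.

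\section{Preliminaries}\label{sec:prelim}

\subsection{Repeated Contextual First Price Auctions}

There are $T\ge2$ rounds. In round $t$ the learner sees a context $x_t\in\R^d$ with $\|x_t\|_2\le1$ and her value $v_t=\beta_0(x_t)\in[0,1]$. She then bids $b_t\in[0,1]$, and wins if $b_t$ is at least
\[
m_t=\alpha_0\cdot x_t+z_t .
\]
The unknown weight $\alpha_0$ lies in the ball $\Ball=\{\alpha:\|\alpha\|_2\le W\}$, where $W$ is known. Let $\HH_t$ be the $\sigma$-field generated by the earlier rounds together with $x_t$ and $b_t$, and write $\E_t=\E[\,\cdot\mid\HH_t]$. The noise $z_t$ is independent of $\HH_t$, with mean zero, CDF $F$ and density $f$. The contexts may depend on the past in any way. BFG study the special case of i.i.d.\ contexts and $\|\alpha_0\|_1\le W$.

\paragraph{Feedback Models.}
After round $t$ the learner is told $\1\{b_t\ge m_t\}$ under \emph{binary feedback}, and $m_t$ under \emph{full information feedback}.

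\paragraph{Regret.}
A bid $b$ has expected utility $u_t(b)=(v_t-b)F(b-\alpha_0\cdot x_t)$. Let $b_t^*$ maximize $u_t$ on $[0,1]$, and put
\[
\rgt_t=u_t(b_t^*)-u_t(b_t)\in[0,1],\qquad R(T)=\sum_{t=1}^T\rgt_t .
\]
We bound $R(T)$ with probability $1-\delta$, where $0<\delta\le1/2$. Taking $\delta=1/T$ bounds its expectation. If one first averages each $\rgt_t$ over the fresh context $x_t$, as BFG do, then Lemma~\ref{lem:conc} below shows that the bound grows by only $O(\sqrt{T\log(1/\delta)})$.

\subsection{Technical Assumptions}

Let $I=[-W,1+W]$. This interval contains $b-\alpha\cdot x_t$ for all $b\in[0,1]$ and $\alpha\in\Ball$. We keep the following part of the assumptions of BFG.

\begin{assumption}\label{as:noise}
The noise has a differentiable log-concave density $f$, and $f\ge B_1>0$ on $I$.
\end{assumption}

It has three routine consequences, checked in Appendix~\ref{app:technical}. For some constants $M$ and $K$:
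\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $F/f$ is nondecreasing on $I$;
\item $f\le M$ on $\R$, and $|F(y+w)-F(y)|+|f(y+w)-f(y)|\le M|w|$ for all $y\in I$ and $w\in\R$;
\item $\E\exp\big((|z_t|+2W)/K\big)\le3$.
\end{enumerate}
Unless stated otherwise, $C$ denotes a constant that depends only on $W,B_1,M,K$ and may change between occurrences. It thus depends only on $F$ and $W$, as do the constants $\tilde h_W,\tilde\ell_W$ in the proof of BFG.

Our only probabilistic tool is the martingale form of Bernstein's inequality, also proved in Appendix~\ref{app:technical}. It holds for any filtration $(\HH_t)$.

\begin{lemma}\label{lem:conc}
Let $X_t$ be $\HH_{t+1}$-measurable with $\E_t\exp(|X_t|/A)\le3$, and let $0<L\le n$. With probability at least $1-e^{-L}$,
\[
\sum_{t=1}^n(X_t-\E_tX_t)\le4A\sqrt{nL}.
\]
If $|X_t|\le1$, this holds with $A=1$ for every $L>0$.
\end{lemma}

\subsection{Stability of the Optimal Clairvoyant Bid}

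A learner who misplaces the noise distribution by $w$ believes that her utility is
\[
u_t^w(b)=(v_t-b)F(b-\alpha_0\cdot x_t+w).
\]
Differentiating in $b$ and using (F2), we see that
\begin{equation}\label{eq:shift}
u_t-u_t^w\ \text{ is $M|w|$-Lipschitz on }[0,1].
\end{equation}
The next lemma says that an error of this kind is paid for only at second order.

\begin{lemma}\label{lem:stability}
Let $\tilde u$ be a function such that $u_t-\tilde u$ is $\gamma$-Lipschitz on $[0,1]$. If $\tilde u(b_t)\ge\tilde u(b_t^*)-\eps$, then
\[
\rgt_t\le2\eps+2\gamma^2/B_1 .
\]
\end{lemma}

\begin{proof}
With $y=b-\alpha_0\cdot x_t$ we have $u_t'(b)=f(y)h(b)$, where $h(b)=v_t-b-F(y)/f(y)$. Optimality of $b_t^*$ gives $h(b_t^*)(b-b_t^*)\le0$ for all $b\in[0,1]$, even if $b_t^*$ is an endpoint. By (F1), $h$ decreases at rate at least $1$. Hence $u_t'(b)(b-b_t^*)\le-B_1(b-b_t^*)^2$, and integration gives $\rgt_t\ge\frac{B_1}{2}(b_t-b_t^*)^2$. By the hypotheses and the AM--GM inequality,
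\[
\rgt_t\le\eps+\gamma|b_t-b_t^*|\le\eps+\frac{\gamma^2}{B_1}+\frac{B_1}{4}(b_t-b_t^*)^2\le\eps+\frac{\gamma^2}{B_1}+\frac{\rgt_t}{2}.\qedhere
\]
\end{proof}

\subsection{Gradient Steps}

Let $\Pi$ be the Euclidean projection onto $\Ball$. From a scalar signal $g_t$ observed at the end of round $t$, the learner updates her estimate by
\begin{equation}\label{eq:update}
\ha_1=0,\qquad\ha_{t+1}=\Pi\big(\ha_t+g_tx_t/\sqrt T\big).
\end{equation}
Her \emph{prediction error} is $\Delta_t=(\alpha_0-\ha_t)\cdot x_t$. It is $\HH_t$-measurable, and $|\Delta_t|\le2W$.

\begin{lemma}\label{lem:descent}
Suppose that $\Delta_t\,\E_tg_t\ge\kappa\Delta_t^2$ and $\E_t\exp(|g_t|/A)\le3$ for all $t$, where $\kappa,A>0$. For every $L\ge1$, with probability at least $1-e^{-L}$,
\[
\sum_{t=1}^T\Delta_t^2\le C\sqrt{TL},
\]
where $C$ depends only on $W,\kappa,A$.
\end{lemma}

\begin{proof}
We may assume $L\le T$, since $\Delta_t^2\le4W^2$. Let $D_t=\|\ha_t-\alpha_0\|_2\le2W$ and $X_t=\sqrt T\,(D_{t+1}^2-D_t^2)$. Projection does not increase distances, so
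\[
X_t\le-2g_t\Delta_t+g_t^2/\sqrt T\qquad\text{and}\qquad|X_t|\le4W\sqrt T\,|D_{t+1}-D_t|\le4W|g_t| .
\]
The second bound lets us apply Lemma~\ref{lem:conc} with scale $4WA$. Also $\E_tg_t^2\le3A^2$, because $y^2\le e^{|y|}$. Since the $X_t$ telescope and $D_1\le W$, with probability at least $1-e^{-L}$ we have
\[
-W^2\sqrt T\le\sum_{t=1}^TX_t\le-2\kappa\sum_{t=1}^T\Delta_t^2+3A^2\sqrt T+16WA\sqrt{TL}.\qedhere
\]
\end{proof}

\section{Binary Feedback Model}\label{sec:binary}

We first apply the lemmas when the learner sees only whether she won. Section~\ref{sec:full} does not depend on this section.

\subsection{Known Noise Distribution}

\paragraph{Algorithm.}
The learner bids $b_t\in\argmax_{b\in[0,1]}(v_t-b)F(b-\ha_t\cdot x_t)$. She then applies~\eqref{eq:update} with
\[
g_t=F(b_t-\ha_t\cdot x_t)-\1\{b_t\ge m_t\},
\]
her predicted chance of winning minus the outcome. This is an online form of the GLM-tron update of \citet{KKKS11}.

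\paragraph{Regret Analysis.}
The following is the bound in Theorem~3.1 of BFG, without its $\log d$ and $\log\log T$ terms.

\begin{theorem}\label{thm:binary}
Under Assumption~\ref{as:noise}, this algorithm has $R(T)\le C\sqrt{T\log(1/\delta)}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The bid maximizes $u_t^{\Delta_t}$, so~\eqref{eq:shift} and Lemma~\ref{lem:stability} give $\rgt_t\le2M^2\Delta_t^2/B_1$. With $y=b_t-\alpha_0\cdot x_t$ we have $\E_tg_t=F(y+\Delta_t)-F(y)$, and both arguments lie in $I$. So Lemma~\ref{lem:descent} applies with $\kappa=B_1$, $A=1$ and $L=\log(2/\delta)$.
\end{proof}

\subsection{Extension to an Unknown Noise Scale}

Now let $F(z)=F_0(\rho_0z)$, where $F_0$ is known and $\rho_0\in(0,W]$ is not. A bid $b$ wins with probability $F_0(\theta_0\cdot(b,-x_t))$, where $\theta_0=(\rho_0,\rho_0\alpha_0)$ lies in $\Lambda=[0,W]\times\{\mu:\|\mu\|_2\le W^2\}$.

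\paragraph{Modified Algorithm.}
We separate exploration from exploitation, in the spirit of \citet{BR12}. Let $L=\log(2(d+1)(d+2)/\delta)$. The learner bids $1$ in the first $n=\lceil\sqrt{TL}\rceil$ rounds. She then picks $\hat\theta\in\Lambda$ to minimize $\|G(\theta)\|_2$, where
\[
G(\theta)=\frac1n\sum_{t=1}^n\big(F_0(\theta\cdot\tilde x_t)-\1\{m_t\le1\}\big)\tilde x_t,\qquad\tilde x_t=(1,-x_t).
\]
In each later round she maximizes $(v_t-b)F_0(\hat\theta\cdot(b,-x_t))$ over $b\in[0,1]$.

\paragraph{Regret Analysis.}
Here we do use the covariance assumption of BFG. The proof is in Appendix~\ref{app:scale}.

\begin{theorem}\label{thm:scale}
Suppose that Assumption~\ref{as:noise} holds, and that the contexts are i.i.d.\ with a covariance matrix whose eigenvalues are at least $\lambda>0$. Then $R(T)\le C\sqrt{T\log(d/\delta)}$ with probability at least $1-\delta$, where $C$ may also depend on $\lambda$ and $\rho_0$.
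\end{theorem}

\noindent\textbf{Remark.} This is the bound in Theorem~3.3 of BFG, whose constant also depends on $\lambda$ and $\rho_0$. Our benchmark is stronger, since it has no minimum bid. On the other hand, this algorithm takes $\delta$ as an input, which theirs does not.

\section{Full Information Feedback Model}\label{sec:full}

We come to the main theorem. The learner now observes $m_t$, and is given only $W$ and $T$.

\paragraph{Algorithm.}
After round $t$ she records the residual
\[
r_t=m_t-\ha_t\cdot x_t=z_t+\Delta_t .
\]
It serves both as her gradient signal and as a sample of the noise, and she never recomputes it. Her estimate of $F$ after $n$ rounds is
\[
\hat F_n(y)=\frac1n\sum_{s=1}^n\1\{r_s\le y\},\qquad\hat F_0=0 .
\]
Algorithm~\ref{alg:full} best responds to this estimate. The maximum is attained at $0$ or at one of the points $\ha_t\cdot x_t+r_s$ in $[0,v_t]$, so it suffices to compare at most $t$ bids.

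\begin{algorithm}[ht]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{$W$ and $T$}
Set $\ha_1=0$.\;
\For{$t=1,\dots,T$}{
Observe $x_t$ and bid the smallest $b_t\in\argmax_{b\in[0,1]}(v_t-b)\hat F_{t-1}(b-\ha_t\cdot x_t)$.\;
Observe $m_t$. Set $r_t=m_t-\ha_t\cdot x_t$ and $\ha_{t+1}=\Pi(\ha_t+r_tx_t/\sqrt T)$.\;
}
\caption{Best response to past residuals}\label{alg:full}
\end{algorithm}

\paragraph{Regret Analysis.}
The estimate $\hat F_n$ is close to a mixture of shifts of $F$. We pay linearly for its sampling error and quadratically for the shifts.

\begin{theorem}[Main theorem]\label{thm:full}
Under Assumption~\ref{as:noise}, for every $T\ge2$ and $0<\delta\le1/2$, Algorithm~\ref{alg:full} satisfies
\[
R(T)\le C\sqrt{T\log(T/\delta)}
\]
with probability at least $1-\delta$. The constant $C$ depends only on $F$ and $W$.
\end{theorem}

\begin{proof}
\emph{Step 1: concentration.} Let $L=\log(2T^2/\delta)$ and $\bar F_n(y)=\frac1n\sum_{s=1}^nF(y-\Delta_s)$. Note that $\E_s\1\{r_s\le y\}=F(y-\Delta_s)$. Apply Lemma~\ref{lem:conc} to $\pm\1\{r_s\le y\}$, for each $1\le n<T$ and each of $T+1$ equally spaced points $y$ from $-W$ to $1+W$. Since $\hat F_n$ is monotone and $\bar F_n$ is $M$-Lipschitz, the resulting inequalities give
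\begin{equation}\label{eq:cdf}
\sup_{y\in I}|\hat F_n(y)-\bar F_n(y)|\le\eps_n:=4\sqrt{\frac Ln}+\frac{M(1+2W)}{T}.
\end{equation}
Next, $\E_tr_t=\Delta_t$ and $|r_t|\le|z_t|+2W$. So Lemma~\ref{lem:descent}, with $\kappa=1$ and $A=K$, gives
\begin{equation}\label{eq:errors}
\sum_{t=1}^T\Delta_t^2\le C\sqrt{TL}.
\end{equation}
We have used $2(T-1)(T+1)+1\le2T^2$ events, each failing with probability at most $e^{-L}$. Thus all of them hold with probability at least $1-\delta$.

\emph{Step 2: one round.} Fix $t=n+1\ge2$, write $\bar\Delta_n=\frac1n\sum_{s=1}^n|\Delta_s|$, and set
\[
\tilde u(b)=(v_t-b)\bar F_n(b-\ha_t\cdot x_t)=\frac1n\sum_{s=1}^nu_t^{\Delta_t-\Delta_s}(b).
\]
By~\eqref{eq:shift}, $u_t-\tilde u$ is $M(|\Delta_t|+\bar\Delta_n)$-Lipschitz. By~\eqref{eq:cdf}, $b_t$ maximizes a function within $\eps_n$ of $\tilde u$, so $\tilde u(b_t)\ge\tilde u(b_t^*)-2\eps_n$. Lemma~\ref{lem:stability} now gives
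\begin{equation}\label{eq:round}
\rgt_t\le4\eps_n+\frac{4M^2}{B_1}\big(\Delta_t^2+\bar\Delta_n^2\big).
\end{equation}

\emph{Step 3: summation.} Hardy's inequality \citep[Theorem~326]{HLP52} states that $\sum_n\big(\frac1n\sum_{s\le n}a_s\big)^2\le4\sum_na_n^2$ for nonnegative $a_n$. Hence $\sum_{n<T}\bar\Delta_n^2\le4\sum_{t\le T}\Delta_t^2$. Summing~\eqref{eq:round} and using $\rgt_1\le1$, we get
\[
R(T)\le1+32\sqrt{TL}+4M(1+2W)+\frac{20M^2}{B_1}\sum_{t=1}^T\Delta_t^2 .
\]
Together with~\eqref{eq:errors}, this proves the theorem.
\end{proof}

\noindent\textbf{Remark.} Theorem~\ref{thm:full} implies the $\widetilde O(\sqrt{d\log(d/\delta)T})$ guarantee of BFG under weaker hypotheses. Hardy's inequality is the only result that we quote without proof, and it is not needed for that guarantee. The cruder bound $\bar\Delta_n^2\le\frac1n\sum_{t\le T}\Delta_t^2$ loses only a factor of $\log T$.

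\medskip
The same proof works with the episode schedule of BFG, as we check in Appendix~\ref{app:episodes}.

\begin{corollary}\label{cor:episodes}
Suppose that Assumption~\ref{as:noise} holds and the contexts are i.i.d. Split the horizon into $S=O(\log\log T)$ episodes of lengths $T_k=\lceil T^{1-2^{-k}}\rceil$, truncating the last. There is an algorithm whose bidding rule is fixed within each episode and which has $R(T)\le CS\sqrt{T\log(T/\delta)}$ with probability at least $1-\delta$.
\end{corollary}

\section{Future Work}

We make no claim of optimality. The lower bound of BFG, which we have not revisited, uses contexts in $\{-1,1\}^d$ rather than the unit ball. Our analysis still pays linearly for the sampling error of $\hat F_n$, and a local analysis of that error might give regret below $\sqrt T$ in fixed dimension. It would also be interesting to treat nonlinear models of $m_t$, since the proof of Theorem~\ref{thm:full} needs linearity only to establish~\eqref{eq:errors}.

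\begin{thebibliography}{99}

\bibitem[Badanidiyuru et~al.(2021)]{BFG21}
A.~Badanidiyuru, Z.~Feng, and G.~Guruganesh.
Learning to bid in contextual first price auctions.
arXiv:2109.03173, 2021. Also in \emph{Proceedings of the ACM Web Conference}, 2023. Theorem numbers refer to the arXiv version.

\bibitem[Bonnans and Shapiro(2000)]{BS00}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Broder and Rusmevichientong(2012)]{BR12}
J.~Broder and P.~Rusmevichientong.
Dynamic pricing under a general parametric choice model.
\emph{Operations Research}, 60(4), 2012.

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW96}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth.
Worst-case quadratic loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Transactions on Neural Networks}, 7(3), 1996.

\bibitem[Golrezaei et~al.(2019)]{GJL19}
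N.~Golrezaei, P.~Jaillet, and J.~C.~N. Liang.
Incentive-aware contextual pricing with non-parametric market noise.
arXiv:1911.03508, 2019.

\bibitem[Gong et~al.(2026)]{GZMZ26}
X.~Gong, Z.~Zhang, Z.~Miao, and J.~Zhang.
Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue.
arXiv:2608.03142, 2026.

\bibitem[Hardy et~al.(1952)]{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Hu et~al.(2026)]{HWYZZ26}
Z.~Hu, Y.~Wen, Y.~Yao, J.~Zhang, and Z.~Zhou.
Learning to bid with unknown private values in budget-constrained first-price auctions.
arXiv:2605.09448, 2026.

\bibitem[Javanmard(2017)]{Jav17}
A.~Javanmard.
Perishability of data: Dynamic pricing under varying-coefficient models.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1701.03537.

\bibitem[Javanmard and Nazerzadeh(2019)]{JN19}
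A.~Javanmard and H.~Nazerzadeh.
Dynamic pricing in high-dimensions.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1609.07574.

\bibitem[Kakade et~al.(2011)]{KKKS11}
S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir.
Efficient learning of generalized linear and single index models with isotonic regression.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Wen et~al.(2025)]{WHZ25}
Y.~Wen, Y.~Han, and Z.~Zhou.
Joint value estimation and bidding in repeated first-price auctions.
arXiv:2502.17292, 2025.

\bibitem[Widrow and Hoff(1960)]{WH60}
B.~Widrow and M.~E. Hoff.
Adaptive switching circuits.
In \emph{IRE WESCON Convention Record}, 1960.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\appendix

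\section{Standard Technical Facts}\label{app:technical}

\begin{proof}[Proof of (F1)--(F3)]
For $y\in I$ we have $F(y)/f(y)=\int_0^\infty f(y-s)/f(y)\,ds$. By log-concavity the integrand is nondecreasing in $y$, which gives (F1).

Since $f$ is integrable and $f(0)>0$, there is a point on each side of $0$ where $f<f(0)$. Beyond these points, concavity of $\log f$ forces $f$ to decay at least exponentially. So (F3) holds for large $K$ by dominated convergence. Being continuous, $f$ is also bounded, and therefore $F$ is Lipschitz on $\R$.

Finally, $f$ is positive on an open interval containing $I$, where the concave function $\log f$ is locally Lipschitz. So $f$ is Lipschitz on $[-W-w_0,1+W+w_0]$ for some $w_0>0$. For $|w|>w_0$ we have $|f(y+w)-f(y)|\le\|f\|_\infty|w|/w_0$. This gives (F2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Rescale so that $A=1$, and let $\eta=\sqrt{L/n}\le1$. Comparing power series gives $e^{\eta y}\le1+\eta y+\eta^2e^{|y|}$, so $\E_te^{\eta X_t}\le\exp(\eta\,\E_tX_t+3\eta^2)$. By iterated conditioning,
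\[
\E\exp\Big(\eta\sum_{t=1}^n(X_t-\E_tX_t)\Big)\le e^{3\eta^2n}=e^{3L}.
\]
By Markov's inequality, the sum exceeds $4L/\eta=4\sqrt{nL}$ with probability at most $e^{-L}$. If $|X_t|\le1$, the hypothesis holds with $A=1$, and for $L>n$ the sum is always at most $2n\le4\sqrt{nL}$.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

We may assume $n<T$, since otherwise $R(T)\le n$. The covariance matrix has trace at most $1$, so $d\le1/\lambda$ and factors of $d$ can be absorbed into $C$. Let $\xi=\hat\theta-\theta_0=(a,\mu)$ with $a\in\R$, and note that $\|\xi\|_2\le C$.

Apply Lemma~\ref{lem:conc}, with both signs, to the $d+1$ coordinates of $G(\theta_0)$ and the $(d+1)^2$ entries of $\frac1n\sum_{t\le n}\tilde x_t\tilde x_t^T$. Each is an average of i.i.d.\ terms in $[-1,1]$, and $\E G(\theta_0)=0$. So with probability at least $1-\delta$,
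\begin{equation}\label{eq:scale}
\|G(\theta_0)\|_2\le C\sqrt{L/n},\qquad
\E_x(\xi\cdot\tilde x)^2\le\frac1n\sum_{t=1}^n(\xi\cdot\tilde x_t)^2+C\sqrt{L/n}\,\|\xi\|_2,
\end{equation}
where $\E_x$ averages over a fresh context $x$ and $\tilde x=(1,-x)$. Since $a^2\le2(a-\mu\cdot\E x)^2+2\|\mu\|_2^2$ and $\lambda\le1$,
\[
\E_x(\xi\cdot\tilde x)^2\ge(a-\mu\cdot\E x)^2+\lambda\|\mu\|_2^2\ge\lambda\|\xi\|_2^2/3 .
\]
By (F2), $f\ge B_1/2$ within distance $B_1/(2M)$ of $I$. Hence $w^2\le Cw\,(F(y+w)-F(y))$ for $y\in I$ and $w$ in any fixed bounded range. Take $y=1-\alpha_0\cdot x_t$ and $w=\xi\cdot\tilde x_t/\rho_0$, and average over $t$. By the choice of $\hat\theta$,
\[
\frac1n\sum_{t=1}^n(\xi\cdot\tilde x_t)^2\le C\,\xi\cdot\big(G(\hat\theta)-G(\theta_0)\big)\le2C\|\xi\|_2\|G(\theta_0)\|_2 .
\]
The last two displays and~\eqref{eq:scale} give $\|\xi\|_2\le C\sqrt{L/n}$.

For $t>n$ the bid maximizes $\tilde u(b)=(v_t-b)F(b-\alpha_0\cdot x_t+w(b))$, where $w(b)=\xi\cdot(b,-x_t)/\rho_0$. By (F2), $|u_t'-\tilde u'|\le M|w|+M|w'|\le3M\|\xi\|_2/\rho_0$ on $[0,1]$. Lemma~\ref{lem:stability} gives $\rgt_t\le CL/n$, and so $R(T)\le n+CTL/n\le C\sqrt{TL}$. \qed

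\subsection{Proof of Corollary~\ref{cor:episodes}}\label{app:episodes}

Bid $0$ in the first episode. After an episode of length $n$, index its observations by $s=1,\dots,n$. Run the updates of Algorithm~\ref{alg:full} on them from scratch, with $n$ in place of $T$; these updates do not involve the bids. This produces $\hat F_n$ and the average iterate $\bar\alpha=\frac1n\sum_{s\le n}\ha_s\in\Ball$. Throughout the next episode, maximize $(v_t-b)\hat F_n(b-\bar\alpha\cdot x_t)$ over $b\in[0,1]$.

Let $L=\log(4T^3/\delta)$. We use at most $4T^3$ events below, each failing with probability at most $e^{-L}$. As in Step~1, $\hat F_n$ satisfies~\eqref{eq:cdf}, and $\bar\Delta_n^2\le\frac1n\sum_s\Delta_s^2\le C\sqrt{L/n}$. Step~2 then gives~\eqref{eq:round} for every round $t$ of the next episode, with $(\alpha_0-\bar\alpha)\cdot x_t$ in place of $\Delta_t$.

Let $Q(\alpha)=\E_x((\alpha_0-\alpha)\cdot x)^2$. This function is convex, and $Q(\ha_s)$ is the mean of $\Delta_s^2$ given the rounds before $s$. By Lemma~\ref{lem:conc},
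\[
Q(\bar\alpha)\le\frac1n\sum_{s=1}^nQ(\ha_s)\le\frac1n\sum_{s=1}^n\Delta_s^2+16W^2\sqrt{L/n}\le C\sqrt{L/n}.
\]
So in episode $k+1$, the mean of $\rgt_t$ given the earlier rounds is at most $C\sqrt{L/T_k}$. Both $T_1$ and $T_{k+1}/\sqrt{T_k}$ are at most $2\sqrt T$, so these conditional means sum to at most $CS\sqrt{TL}$. By one more use of Lemma~\ref{lem:conc}, $R(T)$ exceeds their sum by at most $4\sqrt{TL}$. Finally, $T_k\ge T/2$ once $k\ge\log_2\log_2T$, so $S=O(\log\log T)$. \qed

\end{document}
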